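Claude

*Autonomous unpublished manuscript*

Research article

# A sharp recovery threshold for the convex non-convex total variation denoising model on images without thin features

**Abstract:** The convex non-convex (CNC) strategy makes total variation (TV) regularization non-convex while the cost function stays convex. We determine what this gains for piecewise constant images on a periodic grid of side $N$ in dimension $d\ge2$, under Gaussian noise of known variance $\sigma^2$. An image is measured by the number $k$ of constant cubes, possibly overlapping, needed to cover it. Suppose that its regions have width at least $\sqrt N\log N$, including at their necks, and that a lower bound $\Delta$ on its contrast is known. For an explicit matrix parameter, the CNC-TV minimizer *equals* the vector of region-wise means of the data with probability tending to one, provided that $k\to\infty$ and $\Delta^2\ge(8+\epsilon)\sigma^2\log k$. For $k\le N^{d-1}$ and widths up to a fixed fraction of $N$, no estimator finds the edges of all such images when $\Delta^2\le(8-\epsilon)\sigma^2\log k$, and CNC-TV also comes arbitrarily close to the optimal exponent of the risk. At a fixed signal-to-noise ratio, with $n=N^d$ and cubes of side at least $C\log n$, we prove a sharp oracle inequality with remainder $O(\sigma^2k/n)$. Finally, a matrix parameter with norm of order $\log n$ is necessary and sufficient for this rate. TV and separable minimax-concave TV miss it for every regularization parameter.

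**Keywords:** total variation regularization; convex non-convex strategy; exact recovery; oracle inequality; minimax lower bound; image denoising

**Mathematics Subject Classification:** 62C20, 62G05, 68U10, 90C25

## 1. Introduction

Let an image $\theta^*$ on the periodic grid $\mathbb Z_N^d$, with $d\ge2$ and $n=N^d$ pixels, be observed as

$$y=\theta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).\tag{1.1}$$

Anisotropic total variation (TV) denoising [1] minimizes $\frac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1$, where $D$ takes first differences. It flattens the noise, but it also lowers the contrast. The generalized Moreau envelope TV (GME-TV) model [2–4] counters this by subtracting a smoothed copy of the regularizer:

$$\hat\theta\in\arg\min_\theta\ \frac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1-S_B(D\theta),\qquad S_B(b)=\min_v\Big\{\lambda\|v\|_1+\frac12\|B(b-v)\|_2^2\Big\}.\tag{1.2}$$

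The regularizer is non-convex, but the cost function is convex when $\|BD\|\le1$. This is the convex non-convex (CNC) strategy.

Zhu, Zeng, Chen, Zhou and Zou [5] asked for a theory that explains why (1.2) outperforms TV, and they proved an oracle inequality for it. Like the inequality for TV, theirs charges for every edge of the grid across which the image jumps. Their experiments suggest a much larger effect. On a QR code, GME-TV gains more than 12 dB over TV and more than 10 dB over minimax-concave TV (MC-TV). They leave the choice of $B$ open.

We compare (1.2) with an oracle that is told the regions of $\theta^*$ and averages $y$ over each of them. The governing quantity is the number $k$ of constant cubes that cover the image. The cubes may overlap, so boundaries need not be parallel to the axes. Our results are as follows.

- **Exact recovery.** We construct a matrix $B$ for which (1.2) is strongly convex and returns exactly the oracle estimate, except with probability $Ck\exp(-(1-\epsilon)\Delta^2/8\sigma^2)$. Here $\Delta\ge\sigma$ is a known lower bound on the contrast, and the regions must be thick and free of narrow necks. Their number and gray levels are unknown (Theorem 3.4, Corollary 4.2).
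- **Optimality.** For $k\le N^{d-1}$, no estimator improves the constant $8$, either in the recovery threshold or in the exponent of the risk (Theorem 4.1).
- **An oracle inequality.** At a fixed signal-to-noise ratio, a reference image covered by $k$ cubes of side at least $C\log n$ costs $O(\sigma^2k)$, with no logarithm and no perimeter term (Theorem 3.5).
- **The size of $B$.** In the same regime, $\|B\|\asymp\log n$ suffices for this rate, and every convexity-preserving $B$ with $\|B\|\le c\log n$ fails (Theorem 4.3).

Section 2 collects preliminaries and earlier results. Section 3 constructs $B$ and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

**Notation:** The edge $(x,i)$ joins $x$ to $x+\mathbf e_i$, and $(D\theta)_{x,i}=\theta_{x+\mathbf e_i}-\theta_x$. For matrices, $\|\cdot\|$ is the operator norm, so $2d\le\|D\|^2\le4d$. A *line* is a cycle of the grid parallel to an axis, and cubes are axis-parallel. For a set $I$ of pixels, $u(I)=\sum_{x\in I}u_x$. We write $\bar\Phi$ for the standard Gaussian tail. The letters $c,C$ denote positive constants that may change from line to line.

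## 2. Preliminaries and related work

### 2.1. Non-convex TV regularization

Dividing (1.2) by $n$ gives the model of [5] with parameters $\lambda/n$ and $B/\sqrt\lambda$. The choice $B=0$ is TV, and $B^TB$ proportional to $I$ is the separable MC-TV penalty.

The function $S_B$ is convex and differentiable [4]. Its gradient is $\nabla S_B(b)=B^TB(b-v)$, where $v$ is any solution of

$$B^TB(b-v)\in\lambda\,\partial\|v\|_1.\tag{2.1}$$

Put $w(\theta)=\nabla S_B(D\theta)$ and $g(\theta)=D^Tw(\theta)$. The following facts are standard.

**Lemma 2.1.** *Suppose $\|BD\|^2\le\zeta\le1$. Then $\|w(\theta)\|_\infty\le\lambda$, $\langle w(\theta),D\theta\rangle\le\|BD\theta\|_2^2$, and*

$$\|g(\theta)-g(\theta')\|_2^2\le\zeta\,\langle w(\theta)-w(\theta'),D(\theta-\theta')\rangle.\tag{2.2}$$

*In particular, $g$ is $\zeta$-Lipschitz. The minimizers in (1.2) are the solutions of*

$$y-\hat\theta+g(\hat\theta)=D^T\hat z,\qquad \hat z\in\lambda\,\partial\|\cdot\|_1(D\hat\theta).\tag{2.3}$$

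*If $\zeta<1$, the cost function is strongly convex and $y\mapsto\hat\theta$ is $(1-\zeta)^{-1}$-Lipschitz.*

*Proof.* The bound on $\|w\|_\infty$ is part of (2.1). Let $v,v'$ solve (2.1) for $b=D\theta$ and $b'=D\theta'$, and put $\xi=B(b-v-b'+v')$. Monotonicity of the subdifferential gives

$$\|\xi\|_2^2\le\langle w(\theta)-w(\theta'),b-b'\rangle=\langle\xi,B(b-b')\rangle.$$

Taking $\theta'=0$ yields the second claim. Since $g(\theta)-g(\theta')=(BD)^T\xi$, we also get (2.2). Thus $I-g$ is monotone with modulus $1-\zeta$, which gives the remaining claims. ∎

### 2.2. Performance analysis results

The oracle inequalities for TV [6], for separable non-convex penalties on graphs [7], for GME-TV [5] and for $\ell_0$ edge penalties [8] all charge for each jump edge of the reference image.

Better rates are known for images that are constant on $k$ rectangles of bounded aspect ratio in the plane. Chatterjee and Goswami [9] obtained mean squared error (MSE) $n^{-3/4}$, up to logarithms, for constrained TV with $k$ fixed. Zhang [10] proved that $(k/n)^{3/4}$ is the exact worst-case rate of penalized TV, again up to logarithms. Optimal regression trees attain $\sigma^2k\log n/n$ on planar rectangular partitions [11], with no assumption on contrast. None of these results gives equality with the oracle.

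De Castro, Duval and Petit [12] recover the number of shapes of a continuous image by TV in a low-noise regime. For two known gray levels, a graph cut computes the exact posterior mode under an Ising prior [13].

We use the following image classes. An edge $e$ is a *jump edge* of $\theta$ if $(D\theta)_e\ne0$. The *contrast* of $\theta$ is the smallest nonzero $|(D\theta)_e|$, and is infinite if $\theta$ is constant. The *regions* are the connected components that remain when the jump edges are deleted.

**Definition 2.2.** Let $\ell\le N$.

1. The *covering number* $k_\ell(\theta)$ is the least number of cubes of side at least $\ell$ that cover the grid and on each of which $\theta$ is constant. It is infinite if no such cover exists.
2. A region is *$\ell$-connected* if it is the union of a family of cubes of side $\ell$, any two of which are joined within the family by a chain of one-pixel shifts.
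3. The class $\Theta(k,\ell,\Delta)$ consists of the images with $k_\ell(\theta)\le k$, contrast at least $\Delta$, and all regions $\ell$-connected.

A square on a flat background, both of size comparable to $N$, has bounded covering number. A QR code with modules of side at least $\ell$ has covering number at most its number of modules. An oblique boundary needs about one cube per step of its staircase.

### 2.3. Convex optimization algorithm

By (2.3), $\hat\theta$ is a fixed point of the forward-backward iteration used in [2]:

$$\theta^{j+1}=\operatorname{prox}_{\lambda\|D\cdot\|_1}\big(y+g(\theta^j)\big).$$

By Lemma 2.1, this is a contraction with factor $\zeta$ when $\zeta<1$. For the matrix constructed below, evaluating $g$ splits into independent convex problems on the lines of the grid.

## 3. CNC-TV with a window-variance matrix

### 3.1. Convexity condition

Selesnick et al. [3] built $B$ from a high-pass filter in one dimension. Our matrix is of this kind and acts along every line.

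Fix $\zeta\in(0,1)$, $\tau>0$ and an integer $2\le L\le N/2$. With $p_j=(L-j)/L^2$, define

$$(Bb)_{x,i,j}=\sqrt{\frac{\zeta p_j}{d}}\ \sum_{s=0}^{j-1}b_{x+s\mathbf e_i,\,i}\quad(1\le j<L),\qquad \lambda=\frac{\zeta\tau(L^2-1)}{6dL}.\tag{3.1}$$

These parameters are used throughout Section 3. The case $L=2$ is MC-TV.

**Theorem 3.1.** *The matrix (3.1) satisfies $\|BD\|^2\le\zeta$, so the cost function is strongly convex. Moreover, $\|B\|^2=\zeta(L^2-1)/(12d)$.*

*Proof.* We have

$$\|BD\theta\|_2^2=\frac\zeta d\sum_i\sum_{j,x}p_j(\theta_{x+j\mathbf e_i}-\theta_x)^2.$$

For fixed $i$, the inner sum is the sum of the empirical variances of $\theta$ over all windows of $L$ consecutive pixels in direction $i$. A variance is at most a mean square, so the inner sum is at most $\|\theta\|_2^2$.

The matrix $B^TB$ acts on the edges of each line by convolution with the nonnegative kernel

$$\mu(t)=\frac\zeta d\sum_jp_j(j-|t|)_+.\tag{3.2}$$

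Hence $\|B\|^2=\sum_t\mu(t)=\frac\zeta d\sum_jp_jj^2$, which is the stated value. ∎

Note that $\lambda=\tau\mu(0)$ and that $\mu(t)=0$ for $|t|\ge L-1$. For an image $\theta$ and an edge $e$, let $t_e\in\{0,1,\dots,\infty\}$ be the distance from $e$ to the nearest jump edge on its line. Define the *slack*

$$s_e=\tau\big(\mu(0)-\mu(t_e)\big).$$

A vector $q$ on the edges is *admissible* for $\theta$ if $|q_e|\le s_e$ for all $e$. This notion depends only on the set of jump edges.

**Lemma 3.2.** *Suppose that $\theta$ has contrast at least $\tau$ and $k_{2L}(\theta)<\infty$. If $q$ is admissible, then $w(\theta)+q\in\lambda\,\partial\|\cdot\|_1(D\theta)$. Consequently, $\theta$ is the minimizer in (1.2) for the data $\theta+D^Tq$.*

*Proof.* Let $b=D\theta$ and $v=b-\tau\operatorname{sign}(b)$. Jump edges on a common line are at least $2L$ apart. Therefore $\tau B^TB\operatorname{sign}(b)$ has absolute value $\tau\mu(t_e)$ on every edge, and equals $\lambda\operatorname{sign}(b_e)$ on jump edges.

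Each $v_e$ is zero or has the sign of $b_e$. So $v$ solves (2.1), and $w(\theta)=\tau B^TB\operatorname{sign}(b)$. Since $s_e=\lambda-|w(\theta)_e|$, the first claim follows. The second follows from (2.3). ∎

Taking $q=0$ shows that the model has no bias on such images. The slack grows almost linearly away from a jump. For $1\le t\le L$,

$$\tau\big(\mu(0)-\mu(t)\big)=\frac{\zeta\tau}d\sum_{s=1}^t\frac{(L-s)(L-s+1)}{2L^2}\ge\kappa t\Big(1-\frac tL\Big)^2,\qquad\kappa=\frac{\zeta\tau}{2d}.\tag{3.3}$$

### 3.2. Decomposition of the noise

By Lemma 3.2, it remains to write the noise as the divergence of an admissible flow plus a small remainder. Bounding the error by the distance from the noise to a subdifferential is a familiar device [14]. The difficulty here is that the slack is only about $\kappa$ next to a jump, along the whole boundary.

Fix $\delta\in(0,1/2)$ and set

$$\gamma=\frac{\zeta\tau}\sigma,\qquad \Lambda=C_0(1+\gamma^{-2})\log n,\qquad \psi=(1+\gamma^{-2})^{d+2}e^{-(1-\delta)\gamma^2/8}.$$

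Here $C_0=C_0(d,\delta)$ is a sufficiently large constant. In the rest of Section 3, constants depend only on $d$ and $\delta$, and we assume

$$\Lambda\le L\le\ell/2,\qquad \ell\le N.\tag{3.4}$$

Let $\Pi$ be the orthogonal projection that averages over each region of the image under consideration.

**Proposition 3.3.** *Let $k_\ell(\theta)\le k$. Then $\varepsilon=D^Tq+\rho_0+\rho_1$, where $q$ is always admissible for $\theta$ and*

$$\mathbb E\|\rho_0\|_2^2\le C\sigma^2k,\qquad \mathbb E\|\rho_1\|_2^2\le C\sigma^2k\psi,\qquad \mathbb P(\rho_1\ne0)\le Ck\psi.$$

*One may take $\rho_0=\Pi\varepsilon$ if, in addition,*

$$\text{every region is $\ell$-connected and has at most }L^2\ell^{2d-2}/\Lambda\text{ pixels.}\tag{3.5}$$

The proof carries the noise of each pixel along a random path. Such flows, including those given by Pólya's urn and by random straight lines, are classical in the theory of electrical networks [15,16]. We use an urn whose weights are the distances to the jumps. It loads the edges in proportion to their slack, and this produces the constant $8$.

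*Proof.* Put $\eta=\delta/8$, $H=\lfloor\eta L\rfloor$, $G=\lceil\eta H\rceil$ and $b_e=\min(t_e,H)$. For large $C_0$ we have $H\ge\eta L/2$ and $G+1\le2\eta H$. By (3.3),

$$s_e\ge(1-\eta)^2\kappa b_e.\tag{3.6}$$

The constants in Steps 1–4 do not depend on $C_0$.

**Step 1. Geometry.** Assign to each pixel $a$ a constant cube $Q_a\ni a$ of side $\ell_a\ge\ell$. For the first assertion, take it from a cover by at most $k$ cubes. Under (3.5), take it from the family that makes the region of $a$ $\ell$-connected.

Let $h=h_a=\lfloor\ell_a/20\rfloor$, so that $h\ge H$. Choose an orientation $\omega=\omega_a\in\{\pm1\}^d$ such that

$$a+\omega[0,10h]^d\subset Q_a,$$

where the product with $\omega$ is taken coordinatewise.

For each $h$, fix a partition of $\mathbb Z_N$ into intervals with lengths in $[h,2h)$, and call products of these intervals *cells*. Let $\Gamma_a$ be the cell containing $a+4h\omega$. Then $\Gamma_a\subset a+\omega[2h,6h]^d$.

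We shall join $a$ to a uniform point of $\Gamma_a$ by a random path whose steps have the form $\omega_i\mathbf e_i$. This path stays in $a+\omega[0,6h]^d$. So the image is constant for at least $4h$ further pixels ahead of each of its vertices, in every direction $\omega_i\mathbf e_i$.

For any pixel $x$, count the consecutive pixels $x,\ x-\omega_i\mathbf e_i,\ x-2\omega_i\mathbf e_i,\dots$ that have the value $\theta_x$. Let $t_i^\omega(x)$ be this count, truncated at $H$, and put $T^\omega(x)=\sum_it^\omega_i(x)$. If one of our paths crosses $e$ from $x$ to $x+\omega_i\mathbf e_i$, then

$$b_e=t_i^\omega(x).\tag{3.7}$$

**Step 2. The urn.** The first part of the path starts at $a$ and moves from $x$ to $x+\omega_i\mathbf e_i$ with probability $t_i^\omega(x)/T^\omega(x)$. It stops after an independent number of steps, uniform on $\{1,\dots,G\}$.

Fix $\omega$ and drop it from the notation. Let $P$ be this transition kernel on the whole grid, with transitions across jump edges set to zero. Viewing $T$ as a row vector, we have

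$$(TP)(x)=\sum_it_i(x-\omega_i\mathbf e_i)\,\mathbf 1\{\theta_{x-\omega_i\mathbf e_i}=\theta_x\}.$$

The $i$th term equals $t_i(x)-1$ if $t_i(x)<H$, and is at most $t_i(x)$ otherwise. At most $T(x)/H$ indices are of the second kind. Therefore

$$TP\le T,\qquad d\,\mathbf 1\le T-TP+T/H.$$

Multiply the second inequality by $P^j$ and sum over $0\le j\le G$. With $\pi_a(x)=\sum_{j=0}^GP^j(a,x)$, we obtain

$$\sum_a\pi_a(x)\le(1+2\eta)\,\frac{T(x)}d.\tag{3.8}$$

Also $\pi_a(x)\le1$, since the walk never revisits a pixel.

Let $f_a^1(e)$ be the expected signed number of crossings of $e$ by this part of the path. If $e$ leaves $x$ in orientation $\omega$ and $\omega_a=\omega$, then $|f_a^1(e)|\le\pi_a(x)b_e/T(x)$ by (3.7). So the pixels with orientation $\omega$ contribute at most

$$\frac{(1+2\eta)\,b_e^2}{d\,T^\omega(x)}$$

to $\sum_af_a^1(e)^2$.

Suppose that paths of two different orientations can cross $e$. In some coordinate, the direction ahead for one is the direction behind for the other. By Step 1, both values of $T$ are then at least $H$. Define $T_e=\min(T^\omega(x),H)$ if exactly one orientation can cross $e$ in this step, and $T_e=H$ otherwise. In all cases,

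$$\sum_af_a^1(e)^2\le b_e^2\Big(\frac{1+2\eta}{dT_e}+\frac CH\Big).\tag{3.9}$$

Let $\nu_a$ be the law of the endpoint of the walk. Since $\nu_a\le\pi_a/G$ and $T\le dH$, (3.8) also gives

$$\nu_a(x)\le1/G,\qquad\sum_{a:\,\omega_a=\omega}\nu_a(x)\le C.\tag{3.10}$$

**Step 3. Straight segments.** By reflection, assume $\omega=(1,\dots,1)$. From the endpoint $x$, go to an independent uniform point $z\in\Gamma_a$ through the points $\lfloor x+s(z-x)\rfloor$, $0\le s\le1$. Simultaneous increments are made in a fixed order. All coordinates of $z-x$ lie in $[h,6h]$.

Suppose that this path crosses $e=(x',i)$, and put $\varrho=\|x'-x\|_\infty\le6h$. For some $s$ we have $\|x'-x-s(z-x)\|_\infty\le1$. This has two consequences.

First, $\varrho\le6sh+1\le7(x_i'-x_i+1)$. The image is constant on the box spanned by $x$ and $x'$. Hence $\varrho\le7b_e$ whenever $b_e<H$.

Second, if $\varrho\ge2$, then $s\ge\varrho/(12h)$. So $z$ lies within distance $12h/\varrho$ of the straight line through $x$ and $x'$. At most $Ch(h/\varrho)^{d-1}$ points of $\Gamma_a$ have this property, while $|\Gamma_a|\ge h^d$.

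Given $x$, the probability of crossing $e$ is thus at most

$$\phi_e(x)=C\big(1+\|x'-x\|_\infty\big)^{1-d}\,\mathbf 1\{b_e=H\text{ or }\|x'-x\|_\infty\le7b_e\}.$$

The expected flow of this part of the path satisfies $|f_a^2(e)|\le\sum_x\nu_a(x)\phi_e(x)$. We sum over the pixels of one orientation.

If $b_e<H$, then $\|\phi_e\|_1\le Cb_e$, and (3.10) gives

$$\sum_af_a^2(e)^2\le\max_a|f_a^2(e)|\sum_a|f_a^2(e)|\le Cb_e^2/G.$$

If $b_e=H$, Jensen's inequality and (3.10) give

$$\sum_af_a^2(e)^2\le C\|\phi_e\|_2^2\le C\log n\le CH.$$

Summing over orientations, in both cases

$$\sum_af_a^2(e)^2\le Cb_e^2/H.\tag{3.11}$$

**Step 4. The remainder $\rho_0$.** Let $\upsilon_\Gamma$ be the uniform distribution on a cell $\Gamma$. By construction,

$$D^T(f_a^1+f_a^2)=\upsilon_{\Gamma_a}-\mathbf 1_{\{a\}}.$$

For the first assertion, put $f_a=f_a^1+f_a^2$, $q'=-\sum_a\varepsilon_af_a$ and $\rho_0=\sum_a\varepsilon_a\upsilon_{\Gamma_a}$. Then $\varepsilon=D^Tq'+\rho_0$. At most $\ell_a^d$ pixels are assigned to the cube $Q_a$, so

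$$\mathbb E\|\rho_0\|_2^2=\sigma^2\sum_a|\Gamma_a|^{-1}\le C\sigma^2\sum_a\ell_a^{-d}\le C\sigma^2k.$$

Under (3.5), all pixels have the same $h$. Call a cell *inner* for a cube if the cube contains its $h$-neighborhood. The cell $\Gamma_a$ is inner for $Q_a$. The inner cells of one cube are connected through common faces, and two cubes that differ by a one-pixel shift share an inner cell. So the inner cells of the family of cubes of a region $R$ are connected.

Choose a rooted spanning tree of these cells. Let $f_a^3$ carry $\upsilon_{\Gamma_a}$ along the tree to the uniform distribution on the root. Each transfer runs along the lines orthogonal to the common face, and puts at most $h^{1-d}$ on an edge. An edge takes part in at most two transfers, and every edge used has $b_e=H$. Thus

$$\sum_af_a^3(e)^2\le4|R|h^{2-2d}\le CL^2/\Lambda\le Cb_e^2/\Lambda\tag{3.12}$$

on every edge used.

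Put $f_a=f_a^1+f_a^2+f_a^3$, $\rho_0=\Pi\varepsilon$ and $q'=-\sum_a(\varepsilon-\Pi\varepsilon)_af_a$. Since $\varepsilon-\Pi\varepsilon$ sums to zero on each region, we again have $\varepsilon=D^Tq'+\rho_0$. There are at most $k$ regions, so $\mathbb E\|\rho_0\|_2^2\le\sigma^2k$.

**Step 5. Truncation.** In either construction, $q'$ vanishes on jump edges. Each $q'_e$ is a centered Gaussian variable with variance at most $\sigma^2\sum_af_a(e)^2$. By (3.9), (3.11) and (3.12), its standard deviation is at most

$$\sigma b_e\Big(\frac{1+\eta}{\sqrt{dT_e}}+\frac{C_1}{\sqrt\Lambda}\Big),\qquad C_1=C_1(d,\delta).$$

Let $\Lambda'=\Lambda\min\{\eta/2,\ \eta^2/(dC_1^2)\}$, so that $\Lambda'\le H$, and put $T_e'=\min(T_e,\Lambda')$. The standard deviation is then at most

$$v_e=\frac{(1+2\eta)\,\sigma b_e}{\sqrt{dT_e'}}.$$

With $\beta=(1-\delta)\gamma^2/8$, inequality (3.6) gives, on every edge that is not a jump edge,

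$$\frac{s_e^2}{2v_e^2}\ge(1-8\eta)\frac{\kappa^2d\,T_e'}{2\sigma^2}=\frac{\beta T'_e}d.$$

Let $q_e$ be $q_e'$ clipped to $[-s_e,s_e]$, and put $\rho_1=D^T(q'-q)$. For a standard Gaussian $Z$ and $t\ge0$, both $\mathbb P(|Z|>t)$ and $\mathbb E(|Z|-t)_+^2$ are at most $e^{-t^2/2}$. It therefore suffices to prove

$$\sum_e\big(1+v_e^2/\sigma^2\big)e^{-\beta T_e'/d}\le Ck\psi.\tag{3.13}$$

The edges with $T_e'=\Lambda'$ contribute at most $Cn^2e^{-\beta\Lambda'/d}$. This is at most $Ce^{-\beta}$ when $C_0$ is large.

Any other edge has $T_e'=T^\omega(x)=j$ for some endpoint $x$, some orientation $\omega$ and some integer $d\le j<H$. For such an edge $b_e\le j$, so $v_e^2\le C\sigma^2j$. Take a cover by at most $k$ constant cubes. In any cube of the cover that contains $x$, the pixel $x$ is within distance $j$ of the vertex that lies behind it in orientation $\omega$. So there are at most $Ckj^d$ such edges. Their total contribution is at most

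$$Ck\sum_{j\ge d}j^{d+1}e^{-\beta j/d}\le Ck(1+\beta^{-1})^{d+2}e^{-\beta}\le Ck\psi.$$

This proves (3.13). ∎

### 3.3. Performance analysis

We can now prove the main result.

**Theorem 3.4.** (Exact recovery) *Assume (3.4). Let $\theta^*\in\Theta(k,\ell,(1+\delta)\tau)$ satisfy (3.5), and let $\Pi y$ be the vector of means of $y$ over its regions. With probability at least $1-Ck\psi$,*

$$\hat\theta=\Pi y,$$

*and $\hat\theta$ has the same jump edges as $\theta^*$. Moreover,*

$$\mathbb E\|\hat\theta-\Pi y\|_2^2\le\frac{C\sigma^2k\psi}{(1-\zeta)^2}.\tag{3.14}$$

*Proof.* Apply Proposition 3.3 with $\rho_0=\Pi\varepsilon$. Clip the entries of $\rho_0$ to $[-\delta\tau/2,\delta\tau/2]$ to obtain $\rho_0'$, and put $\rho_2=\rho_0-\rho_0'$. There are at most $k$ regions, and each has at least $\ell^d\ge\delta^{-2}$ pixels. The Gaussian bounds of Step 5 give

$$\mathbb P(\rho_2\ne0)\le ke^{-\gamma^2/8},\qquad \mathbb E\|\rho_2\|_2^2\le\sigma^2ke^{-\gamma^2/8}.$$

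The image $\theta'=\theta^*+\rho_0'$ has the same jump edges as $\theta^*$, and its contrast is at least $\tau$. By Lemma 3.2, it is the minimizer for the data $\theta'+D^Tq=y-\rho_1-\rho_2$. Since $\Pi y=\theta'+\rho_2$, Lemma 2.1 gives

$$\|\hat\theta-\Pi y\|_2\le\frac{\|\rho_1\|_2+2\|\rho_2\|_2}{1-\zeta}.$$

On the event $\rho_1=\rho_2=0$ we have $\hat\theta=\theta'=\Pi y$. Both assertions follow. ∎

The failure probability depends on $k$, and not on the number of pixels or the length of the boundaries. When $k\psi$ is small, the estimated gray levels equal the sample means with high probability, so jump sizes are not underestimated.

The next result needs neither (3.5) nor any assumption on $\theta^*$.

**Theorem 3.5.** (Sharp oracle inequality) *Assume (3.4) with $\delta=1/4$, and let $\zeta<1/2$. For every $\theta^*\in\mathbb R^n$,*

$$\mathbb E\|\hat\theta-\theta^*\|_2^2\le\inf_{\bar\theta,\vartheta}\left\{\|\bar\theta+\vartheta-\theta^*\|_2^2+\frac{4\lambda\|D\vartheta\|_1+C\sigma^2(1+\gamma^{-2})^{d+2}\,k_\ell(\bar\theta)}{1-2\zeta}\right\},\tag{3.15}$$

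*where $\bar\theta$ ranges over the images with contrast at least $\tau$, and $\vartheta$ over $\mathbb R^n$.*

*Proof.* Assume $k_\ell(\bar\theta)<\infty$ and apply Proposition 3.3 to $\bar\theta$. Put $\bar z=w(\bar\theta)+q$, $\theta'=\bar\theta+\vartheta$, $u=\hat\theta-\theta'$ and

$$\rho=\rho_0+\rho_1+g(\theta')-g(\bar\theta).$$

By (2.3),

$$\hat\theta-\theta^*=\rho+D^T(\bar z-\hat z)+g(\hat\theta)-g(\theta').$$

Lemma 3.2 and monotonicity give $\langle\bar z-\hat z,D(\hat\theta-\bar\theta)\rangle\le0$. Hence $\langle\bar z-\hat z,Du\rangle\le2\lambda\|D\vartheta\|_1$. Taking the inner product of the last display with $2u$, we get

$$\|\hat\theta-\theta^*\|_2^2+\|u\|_2^2-\|\theta'-\theta^*\|_2^2\le2\|\rho\|_2\|u\|_2+4\lambda\|D\vartheta\|_1+2\zeta\|u\|_2^2.$$

Therefore

$$\|\hat\theta-\theta^*\|_2^2\le\|\theta'-\theta^*\|_2^2+4\lambda\|D\vartheta\|_1+\frac{\|\rho\|_2^2}{1-2\zeta}.$$

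By (2.2), $\|\rho\|_2^2\le2\|\rho_0+\rho_1\|_2^2+4\zeta\lambda\|D\vartheta\|_1$. Taking expectations completes the proof. ∎

Fix $\tau/\sigma$, and take $\zeta=1/4$, $L=\lceil\Lambda\rceil$ and $\ell=2L$. Then $\lambda\asymp\sigma\log n$ and $\|B\|\asymp\log n$. If $\theta^*$ has contrast at least $\tau$, the choice $\bar\theta=\theta^*$, $\vartheta=0$ gives MSE $O(\sigma^2k_\ell(\theta^*)/n)$. For arbitrary $\theta^*$, the choice $\bar\theta=0$, $\vartheta=\theta^*$ gives MSE $O\big((\sigma\|D\theta^*\|_1\log n+\sigma^2)/n\big)$. So the same estimator keeps the guarantee of TV on images of bounded variation [6], up to logarithms.

## 4. Comparison with other estimators

### 4.1. Arbitrary estimators

**Theorem 4.1.** *There are constants $c_d,C_d>0$ with the following property. Let $\ell\le c_dN$, $C_d\le k\le N^{d-1}$ and $p=\bar\Phi(\Delta/2\sigma)$. Then $\Theta(k,\ell,\Delta)$ contains a finite set $\Theta_0$ of images with two regions such that:*

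1. *every estimator $\tilde\theta$ satisfies $\max_{\theta^*\in\Theta_0}\mathbb E\|\tilde\theta-\theta^*\|_2^2\ge c_d\,k\Delta^2p$;*
2. *every estimator of the set of jump edges is correct with probability at most $e^{-c_dkp}$ for some $\theta^*\in\Theta_0$.*

*Proof.* Let $m$ be a multiple of $4$ with $40d\le m\le N$. Cut $\mathbb Z_N$ into $m$ intervals whose lengths differ by at most one, and number them consecutively by $\mathbb Z_m$. Call products of these intervals *blocks*. Give a pixel $x$ the label $\varphi(x)\in\mathbb Z_m$ equal to the sum of its $d$ interval numbers.

Let $X$ be the set of lowest vertices of the $m^{d-1}$ blocks with label $0$. For $A\subset X$, let $\theta^A$ equal $\Delta$ on $\{0\le\varphi<m/2\}\setminus A$, and $0$ elsewhere.

Lift the picture to $\mathbb Z^d$ with its coordinatewise order, so that $\varphi$ is integer-valued and nondecreasing. The points of $X$ are minimal among points of their label. So each level set of $\theta^A$ lifts to separated bands, and each band is the intersection of an up-set and a down-set. A cube is therefore constant whenever its lowest and highest vertices lie in the same band. With $b=\lfloor N/(240d)\rfloor$, the label varies by at most $m/20$ on any cube of side $3b$. Assume $\ell\le b$.

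*Covering number.* Cover the grid by $O(1)$ cubes of side $b$. If one of them, $Q$, is not constant, it meets exactly one interface between bands. It then splits into an up-set $Q^+$ and a down-set $Q^-$.

Cover $Q^+$ by the cubes of side $b$ whose lowest vertices are the minimal elements of $Q^+$. Cover $Q^-$ in the same way from its maximal elements. All these cubes are constant. Each of these extremal elements lies in $A$, is adjacent to $A$, or is an extreme vertex of the intersection of $Q$ with a block whose label is within $2$ of the interface. Hence $k_\ell(\theta^A)\le Cm^{d-1}$.

*Connectedness.* By the previous paragraph, each level set is the union of the cubes of side $\ell$ that it contains. Let $j_0\in\{m/4,3m/4\}$ be its middle label. Any such cube can be shifted monotonically, within its band, until its lowest vertex has label $j_0$ or $j_0+1$. The pixels with these two labels form a connected set, and each is the lowest vertex of a cube of side $\ell$ in the level set. So $\theta^A$ has two regions, and both are $\ell$-connected.

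*Testing.* Take the largest $m$ for which $Cm^{d-1}\le k$, where we may assume $C\ge1$. Then $m\le N$ and $|X|\ge ck$. Let $A$ be a uniformly random subset of $X$. The pixels of $X$ give independent tests of $N(0,\sigma^2)$ against $N(\Delta,\sigma^2)$, each with Bayes error $p$. The Bayes risk is thus at least $|X|\Delta^2p/4$. The jump edges determine $A$, and $A$ is found with probability at most $(1-p)^{|X|}$. ∎

**Corollary 4.2.** (Sharp threshold and exponent) *Fix $\epsilon\in(0,1)$. Let $N\ge N_0(d,\epsilon)$, $\sqrt N\log N\le\ell\le c_dN$, $C_d\le k\le N^{d-1}$ and $\Delta\ge\sigma$. In (3.1), take*

$$\delta=\epsilon/5,\qquad\zeta=1-\delta,\qquad\tau=\Delta/(1+\delta),\qquad L=\lfloor\ell/2\rfloor.$$

*For every $\theta^*\in\Theta(k,\ell,\Delta)$ with $r$ regions,*

$$\mathbb P(\hat\theta\ne\Pi y)\le Cke^{-(1-\epsilon)\Delta^2/8\sigma^2},\qquad \mathbb E\|\hat\theta-\theta^*\|_2^2\le2r\sigma^2+Ck\sigma^2e^{-(1-\epsilon)\Delta^2/8\sigma^2},$$

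*where $C=C(d,\epsilon)$. Conversely, every estimator has risk at least $ck\sigma^2e^{-\Delta^2/8\sigma^2}$ at some image of the class with two regions.*

*Consequently, let $k\to\infty$. If $\liminf\Delta^2/(\sigma^2\log k)>8$, then for small enough $\epsilon$ the estimator $\hat\theta$ recovers the jump edges with probability tending to one, uniformly over the class. If $\limsup\Delta^2/(\sigma^2\log k)<8$, the worst-case success probability of every estimator tends to zero.*

*Proof.* We have $\gamma\ge2/3$, so $\Lambda=O(\log n)$. For large $N$, this gives (3.4) and $L^2\ell^{2d-2}\ge\Lambda n$, and hence (3.5). Also $(1-\delta)\gamma^2\ge(1-\epsilon)\Delta^2/\sigma^2$.

The upper bounds follow from Theorem 3.4 and $\mathbb E\|\Pi\varepsilon\|_2^2=r\sigma^2$. The lower bounds follow from Theorem 4.1 and the inequality $\bar\Phi(t/2)\ge ct^{-1}e^{-t^2/8}$ for $t\ge1$. ∎

### 4.2. TV, MC-TV and other small matrix parameters

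We now allow an arbitrary matrix $B$ in (1.2), which need not be translation invariant. Define

$$\theta^1=\Delta\,\mathbf 1\{1\le x_1,\dots,x_{d-1}\le N/2\},\qquad\theta^0=\theta^1-\Delta\mathbf 1_{\mathcal L},$$

where $\mathcal L$ is the line $x_1=\dots=x_{d-1}=1$. Both images have contrast $\Delta$ and $k_{\lfloor N/4\rfloor}=O(1)$. For fixed $\Delta$ and $\sigma$, Theorem 3.5 with $\|B\|\asymp\log n$ bounds their risks by a constant.

**Theorem 4.3.** *Fix $d\ge2$ and $\Delta,\sigma>0$. There is $c>0$ such that the following holds for all large $N$, all $\lambda>0$ and all $B$ with $\|BD\|\le1$. Let $\hat\theta$ be a measurable minimizer in (1.2), and put*

$$\mathcal R=\max_{\theta^*\in\{\theta^0,\theta^1\}}\mathbb E\|\hat\theta-\theta^*\|_2^2.$$

1. *If $\|B\|\le c\log n$, then $\mathcal R\ge c\log^2n$ for $d=2$, and $\mathcal R\ge cn^{1/(2d)}$ for $d\ge3$.*
2. *If $d\ge3$ and $\|B\|^2\le c\log n$, then $\mathcal R\ge cn^{1-2/d}\log n$.*
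3. *If $d=2$ and $B=0$, then $\mathcal R\ge cn^{1/4}$.*

*Proof.* Constants may depend on $d,\Delta,\sigma$. When $\theta^*=\theta^j$, write $u=\hat\theta-\theta^j$, $g^j=g(\theta^j)$ and $\rho=u-g(\hat\theta)+g^j$. By Lemma 2.1,

$$\rho=\varepsilon+g^j-D^T\hat z,\qquad\|\rho\|_2\le2\|u\|_2.\tag{4.1}$$

**Step 1. Noise at single pixels.** By (4.1), $|\rho_x|\ge|\varepsilon_x|-4d\lambda$. Hence

$$\mathcal R\ge cne^{-C\lambda^2}.\tag{4.2}$$

**Step 2. Noise along $\mathcal L$.** Let $m=\lfloor\lambda/\Delta\rfloor+1$, and suppose $m\le N/2$. Take $J=\lfloor N/m\rfloor$ disjoint intervals $I\subset\mathcal L$ of length $m$. Since $g$ is $1$-Lipschitz,

$$\sum_I\big(g^1(I)-g^0(I)\big)^2\le m\Delta^2N\le2Jm^2\Delta^2.$$

So at least $J/2$ intervals satisfy $g^1(I)-g^0(I)\le2\Delta m$. Therefore, either $g^1(I)\le\Delta m$ for at least $J/4$ intervals, or $g^0(I)\ge-\Delta m$ for at least $J/4$ intervals.

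In the first case take $\theta^*=\theta^1$. Let $I^+$ consist of $I$ and its neighbors in the directions $i<d$. These sets are disjoint. If $|u|<\Delta/2$ on $I^+$, then $\hat z_{x-\mathbf e_i,i}=\lambda$ for all $x\in I$ and $i<d$. The terms in direction $d$ telescope, so

$$(D^T\hat z)(I)\ge-2\lambda.\tag{4.3}$$

It follows that $\rho(I)\le\varepsilon(I)+3\Delta m$. Thus, on the event $\varepsilon(I)\le-4\Delta m$, which has probability at least $e^{-Cm}$, we always have

$$\sum_{x\in I}\rho_x^2+\sum_{x\in I^+}u_x^2\ge\Delta^2/4.$$

In the second case take $\theta^*=\theta^0$. Now $|u|<\Delta/2$ on $I^+$ forces $\hat z_{x,i}=\lambda$, and the argument applies with the signs reversed. Summing over the intervals gives

$$\mathcal R\ge cNe^{-C\lambda}\qquad\text{for }\lambda\le\Delta N/4.\tag{4.4}$$

If $B=0$, use instead $\theta^*=\theta^1$, $m=\lfloor\lambda^2/\sigma^2\rfloor+1$ and the events $\varepsilon(I)\le-3\sigma\sqrt m$. Here $\rho=u$, and (4.3) gives $u(I)\le-\sigma\sqrt m$ unless $|u|\ge\Delta/2$ somewhere on $I^+$. Hence

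$$\mathcal R\ge c\lfloor N/m\rfloor.\tag{4.5}$$

**Step 3. Bias.** Let $\theta^*=\theta^1$, and suppose $\|B\|\le\log n$. Let $\tilde\theta$ be the moving average of $\theta^1$ over cubes of side $j=\lfloor\|B\|\rfloor+1$. Then

$$\|\theta^1-\tilde\theta\|_2^2\le CjN^{d-1},\qquad\|D\tilde\theta\|_2^2\le CN^{d-1}/j.$$

Using $\|BD\|\le1$ for the first part and $\|B\|\le j$ for the second, we get $\|BD\theta^1\|_2^2\le C(1+\|B\|)N^{d-1}$.

With probability at least $1/4$, both $\langle\varepsilon,\theta^1\rangle\le0$ and $\|\varepsilon\|_2\le2\sigma\sqrt n$. Work on this event, and suppose $\|u\|_2\le c_1\sqrt n$ for a small constant $c_1$. Then $\hat\theta$ oscillates by at least $\Delta/2$ on at least half of the lines in direction $1$ that meet the support of $\theta^1$. Hence $\|D\hat\theta\|_1\ge cN^{d-1}$.

Take the inner product of (2.3) with $\hat\theta$ and use Lemma 2.1:

$$c\lambda N^{d-1}\le\lambda\|D\hat\theta\|_1\le\langle\varepsilon-u,\theta^1+u\rangle+\|BD\hat\theta\|_2^2\le C\sqrt n\,\|u\|_2+C(1+\|B\|)N^{d-1}.$$

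So there is a constant $C_2$ such that

$$\mathcal R\ge c\min\{\lambda^2N^{d-2},\,n\}\qquad\text{for }\lambda\ge C_2(1+\|B\|).\tag{4.6}$$

**Step 4. Conclusion.** Choose $c_2>0$ small.

For part 1, (4.4) gives $\mathcal R\ge c\sqrt N$ when $\lambda\le c_2\log n$. For larger $\lambda$, (4.6) applies if $\|B\|/\log n$ is small enough, and gives $\mathcal R\ge cN^{d-2}\log^2n$.

For part 2, (4.2) gives $\mathcal R\ge cN^{d-1}$ when $\lambda^2\le c_2\log n$. For larger $\lambda$, (4.6) gives $\mathcal R\ge cN^{d-2}\log n$.

For part 3, use (4.5) when $\lambda\le N^{1/4}$, and (4.6) otherwise. ∎

Part 3 is the known barrier for TV [9,10], included here for comparison.

Convex MC-TV has $\|B\|\le1/\|D\|$, so parts 1 and 2 apply to it. They also apply to the matrices allowed by the curvature condition in the proof of the oracle inequality of [5], which forces the same bound on $\|B\|$. In three dimensions, for example, all these estimators have MSE at least $cn^{-2/3}\log n$ on one of the two images, however they are tuned. The matrix (3.1) gives $O(1/n)$ on both.

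## 5. Conclusions

For piecewise constant images with thick regions and known minimal contrast, a strongly convex CNC-TV model reproduces the oracle estimate down to the information-theoretic threshold $\Delta^2=8\sigma^2\log k$. Its error is controlled by the number of covering cubes and not by the length of the boundaries. At a fixed signal-to-noise ratio, the parametric rate is attainable exactly when the matrix parameter may have norm of order $\log n$. The window-variance matrix (3.1) is an explicit choice that attains it.

Several restrictions remain. We treated anisotropic TV with periodic boundary conditions. The sharp constant requires $\tau$ to be close to the minimal contrast, and we have not given a data-driven rule for it. We do not claim that the dependence on $\gamma$ is optimal as $\gamma\to0$, or that the lower bounds of Theorem 4.3 are sharp for MC-TV. Finally, $C_0$ is not optimized, and practical window lengths would have to be determined by experiment.
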